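# A Short Proof of Dictatorship in Matching with Preference Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Highsmith (2024) studies markets in which each child's ranking of foster homes is merged with a matchmaker's ranking before a mechanism assigns the homes. He extends the Gibbard–Satterthwaite theorem to this setting. Under a weakly Paretian merging rule, an efficient and strategy-proof mechanism that satisfies two independence axioms is group robust exactly when one party dictates the top of the merged ranking. We give a short, self-contained proof with no induction on the size of the market. We take rankings to be arbitrary strict orders of the homes and an outside option, and all placements to be feasible. With $n$ children, dictatorship covers the first $n$ positions, stopping at the outside option. The proof needs two homes rather than $n+2$, and only one of the independence axioms. A separate averaging argument removes that axiom as well.

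*Journal of Economic Literature Classification:* C78, D47, D71

## 1 Introduction

An agency that places children in foster homes may hold two rankings for each child. One is submitted on the child's behalf by a caseworker, and the other is produced by the agency's algorithm. The agency, or matchmaker, can merge the two and pass the result to a standard assignment mechanism. Highsmith (2024) calls the mechanism *group robust* if neither party can improve a child's placement by misreporting without worsening another child's placement. His main result, Theorem 3, says that under natural conditions this happens only when one party dictates the merged ranking, and that dictatorship suffices.

The original proof first treats a market with one child by a Gibbard–Satterthwaite argument. It then inducts on the number of children. The inductive step repeats that argument one position further down the ranking, tracks the other children through a sequence of deviations, and reconciles the new dictator with the old one.

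We show that the voting argument is needed only for the first position. A party that controls the first position can obtain any obtainable option by moving it there. If lying is never to help, the merged ranking must already give that party its best obtainable option. With $n$ children, any set of fewer than $n$ homes can be made unobtainable, so all of the first $n$ positions are determined at once.

The resulting proof also has weaker hypotheses. Highsmith assumes at least $n+2$ homes and independence of irrelevant alternatives (IIA), which consists of two axioms. Theorem 1 below assumes two homes and one of the axioms. He also raises the possibility that IIA could be relaxed, and Theorem 2 shows that it can be omitted. Both theorems concern unrestricted strict rankings and markets in which every placement is feasible. Dictatorship does not extend to homes ranked below the outside option, because the original statement would be false on that reading (Example 1).

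*Literature Contribution*—The only earlier proof that we know is Highsmith's. From it we take the idea of using identical rankings and the pigeonhole principle to confront one child with a single-agent problem. Lemma 2 is a form of the two-voter case of Gibbard (1973) and Satterthwaite (1975). We prove it in full but claim no novelty for it. Swapping two top options and then demoting one is a standard device; see Svensson (1999), Sen (2001), and Highsmith's Claims 1–3. Reasoning about the outcomes a voter can obtain follows Barberà and Peleg (1990).

Our contribution is the direct passage from the first position to all the others, together with the removal of IIA. The averaging argument for the latter was suggested by the use of random partial injections in Sherali–Adams lower bounds for the pigeonhole principle (see Dantchev, Martin, and Rhodes 2009). No result from these works is assumed.

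*Paper Organization*—Section 2 sets out the model. Section 3 contains the complete proof of Theorem 1 and then examines its hypotheses. Section 4 concludes. The Appendix is needed only for Theorem 2.

## 2 Preliminaries

Fix a set $C$ of $n\ge 1$ children and a finite set $H$ of homes. The set of *options* is $X=H\cup\{\varnothing\}$, where $\varnothing$ means being unplaced. A *matching* is any map $\mu:C\to X$ that gives each home to at most one child. An option is *available* at $\mu$ if it is $\varnothing$ or a home that no child holds.

A *ranking* is a strict linear order on $X$, and every ranking may be reported. Its *acceptable* homes are those above $\varnothing$. A *mechanism* $\phi$ takes one ranking per child and returns a matching.

Each child has a *preference* $P$, and the matchmaker has an *evaluation* $Q$ for her. Both are rankings. An *aggregation rule* $\tau$, common to all children, merges them into the ranking $\tau(P,Q)$ that is submitted to $\phi$. The child and the matchmaker are the two *parties*.

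### 2.1 Mechanism Desiderata

The first three properties refer to the rankings submitted to $\phi$.

The mechanism is *efficient* if no matching is ever weakly better than its outcome for all children and strictly better for one. In particular,

$$\text{no child ranks an available option above her assignment.}\tag{E}$$

It is *strategy-proof* if no child can obtain an option that is higher in her ranking by submitting a different ranking.

It is *independent of unmatched alternatives* (IUA) if the following holds when one child changes her ranking. If her old assignment is available at the new matching, and her new assignment is available at the old matching, then no other child's assignment changes. Highsmith's IIA is the conjunction of IUA and a second axiom, independence of worse alternatives, which we never use.

The rule $\tau$ satisfies the *weak Pareto principle* (WPP) if, for all $x,y\in X$, it ranks $x$ above $y$ whenever both of its inputs do. WPP gives $\tau(R,R)=R$ for every ranking $R$.

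Given $\tau$, the mechanism is *group robust* if, at every profile of preferences and evaluations and for every child $c$:

1. any misreport of $c$'s preference that improves her assignment worsens another child's assignment, both judged by the true preferences; and
2. any misreport of $c$'s evaluation that improves her assignment worsens another child's assignment, both judged by the true evaluations.

The *head* of a ranking is its initial segment ending at the $n$th entry or at $\varnothing$, whichever comes first. We call $\tau$ a *dictatorial serial choice rule* if $\tau(P,Q)$ always has the same head as $P$, or always has the same head as $Q$.

### 2.2 Discussion: Two Conventions

In Highsmith's definition, a single party makes at least the first $n$ choices in the merged ranking. The definition does not say what happens if that party runs out of acceptable homes. Ours stops at that point, as it must for the theorem to hold.

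**Example 1.** *Group robustness does not determine the order of unacceptable homes.*

Let $\tau(P,Q)$ copy $P$ through $\varnothing$ and list the remaining homes in the order of $Q$. This rule satisfies WPP. Serial dictatorship is group robust under it, since the outcome is that of serial dictatorship on the preferences alone. Yet $P$ orders all the homes when it ranks $\varnothing$ last, and $Q$ orders them all when $P$ ranks $\varnothing$ first.

We also treat every child–home pair as feasible, as the original proof does. Some assumption of this kind is necessary, since with no feasible pairs group robustness holds under every rule.

## 3 Results

### 3.1 Isolating One Child

The first lemma puts a prescribed set of homes out of one child's reach and lets her choose freely among the other options.

**Lemma 1.** *Let $\phi$ be efficient, strategy-proof, and IUA, and let $S\subseteq H$ with $|S|<n$. There are a child $c$ and fixed rankings for the other children such that:*

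*(a) whatever ranking $c$ submits, she receives its highest option in $X\setminus S$; and*

*(b) a change in her ranking that changes her assignment changes no other assignment.*

*Proof.* Let all children submit a ranking $R$ whose set of acceptable homes is $S$. Since $|S|<n$, some child $c$ receives no home in $S$. Hold the others at $R$ and let $c$'s ranking vary.

By strategy-proofness, $c$ never receives a home in $S$. By (E), no other child ever receives a home outside $S$. So every option in $X\setminus S$ other than $c$'s own is available, and (E) gives (a). If two rankings give $c$ different assignments, each assignment is therefore available at the other matching, and IUA gives (b). ∎

### 3.2 Two Parties and One Choice

Let $f(P,Q)\in X$ be an option chosen from the two parties' reports. Call $f$ *nonmanipulable* if neither party can ever obtain an option higher in its own ranking by changing its report. Call $f$ *Paretian* if no option is ever above $f(P,Q)$ in both $P$ and $Q$. A party *can force* $x$ if it has a report that yields $x$ against every report of the other party.

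**Lemma 2.** *If $|X|\ge3$ and $f$ is Paretian and nonmanipulable, then one of the parties can force every option.*

*Proof.* We claim that for distinct options $x$ and $y$,

$$\text{the child can force }x\iff\text{the matchmaker cannot force }y.\tag{1}$$

They cannot both force their options, since the two forcing reports could be submitted together. To see that one of them can, take

$$P:\ x,y,\dots\qquad\qquad Q:\ y,x,\dots$$

The Pareto property gives $f(P,Q)\in\{x,y\}$. By symmetry, suppose that $f(P,Q)=x$. Let $Q'$ rank $y$ first and $x$ last. Every third option is below $y$ in both $P$ and $Q'$, so $f(P,Q')\in\{x,y\}$. The outcome is not $y$, or a matchmaker with ranking $Q$ would gain by reporting $Q'$. Thus a matchmaker with ranking $Q'$ receives its worst option, $x$. No misreport helps it, so every report yields $x$ against $P$. Hence the child can force $x$, which proves (1).

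Given any options $x$ and $x'$, apply (1) to each with the same $y\notin\{x,x'\}$. The child can force $x$ if and only if she can force $x'$. So she can force all options or none. In the second case, (1) shows that the matchmaker can force all options. ∎

### 3.3 The Dictatorship Theorem

The next theorem contains Highsmith's Theorem 3, whose hypotheses $|H|\ge n+2$ and IIA imply $|H|\ge 2$ and IUA.

**Theorem 1.** *Suppose that $|H|\ge2$, that $\tau$ satisfies WPP, and that $\phi$ is efficient, strategy-proof, and IUA. Then $\phi$ is group robust if and only if $\tau$ is a dictatorial serial choice rule.*

*Proof.* ($\Rightarrow$) For $S\subseteq H$ with $|S|<n$, define

$$f_S(P,Q)=\text{the highest option of }X\setminus S\text{ in }\tau(P,Q).$$

Each $f_S$ is nonmanipulable. Indeed, take $c$ from Lemma 1, and let every other child's preference and evaluation both equal her fixed ranking, which $\tau$ then reproduces. By (a), $c$ receives $f_S(P,Q)$ when her reports are $(P,Q)$. By (b), a profitable manipulation of $f_S$ would affect no other child, contradicting group robustness.

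When $S$ is empty, $f_S$ selects the first entry of $\tau(P,Q)$ and is Paretian by WPP. Since $|X|\ge 3$, Lemma 2 shows that one party can force any option into first place. By symmetry, let this party be the child. Under any $f_S$ she can then obtain any option of $X\setminus S$, by forcing it into first place. Nonmanipulability therefore gives

$$f_S(P,Q)=\text{the highest option of }X\setminus S\text{ in }P.\tag{2}$$

Now let $x$ be in the head of $P$, and let $S$ consist of the options above $x$ in $P$. This is a set of fewer than $n$ homes. By (2), $\tau(P,Q)$ ranks $x$ above every option that follows $x$ in $P$. Since this holds for each $x$ in the head, $\tau(P,Q)$ and $P$ have the same head.

($\Leftarrow$) By symmetry, suppose that $\tau(P,Q)$ always has the same head as $P$. A head contains either $\varnothing$ or $n$ homes, and the other children hold at most $n-1$ homes. So, by (E), a child always receives an option in the head of her submitted ranking.

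Fix the other children's reports, and suppose that $c$ receives $x$ at $(P,Q)$. As $x$ lies in their common head, $P$ and $\tau(P,Q)$ rank the same options above $x$. By strategy-proofness, no change in either of $c$'s reports yields an option above $x$ in $P$. Thus the child cannot gain.

If changing $Q$ to $Q'$ yields $y$, then $y$ is not above $x$ in $P$. The same argument at $(P,Q')$ shows that $x$ is not above $y$ in $P$. Hence $y=x$, and the matchmaker cannot gain either. ∎

### 3.4 The Remaining Hypotheses

The proof of Highsmith's theorem is now complete. It uses IUA only in the last sentence of Lemma 1. A more careful choice of the other children's rankings avoids even that use.

**Theorem 2.** *Suppose that $|H|\ge2$, that $\tau$ satisfies WPP, and that $\phi$ is efficient and strategy-proof. Then $\phi$ is group robust if and only if $\tau$ is a dictatorial serial choice rule.*

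*Proof.* In the Appendix. ∎

The idea is to exclude $c$ from $S$ at a profile where no two other children rank the same home first. Efficiency alone then fixes their assignments.

The bound on the number of homes cannot be lowered further.

**Example 2.** *With one home, group robustness does not require a dictator.*

Let $\tau$ make the home acceptable exactly when both parties do, and let $\phi$ be serial dictatorship. The rule satisfies WPP and is not dictatorial. A party that rejects the home already obtains its best option, $\varnothing$. A party that accepts the home can misreport only by rejecting it, which cannot help. So $\phi$ is group robust.

## 4 Conclusion

For efficient, strategy-proof mechanisms and weakly Paretian aggregation, the dictatorship theorem reduces to a two-party choice of the first position. Control of that position extends to the whole head because the dictator can always move an obtainable option to the top. Our argument relies on children being able to declare homes unacceptable, as they can in Highsmith's model. We make no claim about domains that forbid such reports.

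## References

Barberà, S., and B. Peleg (1990). "Strategy-proof voting schemes with continuous preferences." *Social Choice and Welfare* 7, 31–38.

Dantchev, S., B. Martin, and M. Rhodes (2009). "Tight rank lower bounds for the Sherali–Adams proof system." *Theoretical Computer Science* 410, 2054–2063.

Gibbard, A. (1973). "Manipulation of voting schemes: A general result." *Econometrica* 41, 587–601.

Highsmith, T., II (2024). "Matching design with algorithms and applications to foster care." Preliminary draft, arXiv:2411.12860.

Satterthwaite, M. A. (1975). "Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions." *Journal of Economic Theory* 10, 187–217.

Sen, A. (2001). "Another direct proof of the Gibbard–Satterthwaite theorem." *Economics Letters* 70, 381–385.

Svensson, L.-G. (1999). "The proof of the Gibbard–Satterthwaite theorem revisited." Working Paper 1999:1, Department of Economics, Lund University.

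## A Proofs

**Theorem 2.** *Suppose that $|H|\ge2$, that $\tau$ satisfies WPP, and that $\phi$ is efficient and strategy-proof. Then $\phi$ is group robust if and only if $\tau$ is a dictatorial serial choice rule.*

*Proof.* It suffices to prove Lemma 1 without IUA. Let $k=|S|<n$. Choose a set $D$ of $k+1$ children, and let all children outside $D$ rank $\varnothing$ first. If $k=0$, then (E) gives (a) and (b) for the single member of $D$. Assume that $k\ge1$.

For each $s\in S$, fix a ranking $R_s$ that has $s$ first and whose set of acceptable homes is $S$. Give each child in $D$ a *label* $s\in S$ and let her submit $R_s$. Call a member of $D$ *blocked* if no ranking would obtain her a home in $S$, given the others' rankings. Whether she is blocked depends only on the others' labels.

**Claim 1:** Every labeling has exactly one blocked child.

By (E), only members of $D$ are placed, and only in $S$. So at least one member of $D$ is unplaced. If two were, a home in $S$ would be available, contradicting (E). The unplaced member is blocked by strategy-proofness, and the placed members are not blocked.

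**Claim 2:** Some $c\in D$ is blocked at a labeling where the other $k$ members of $D$ have distinct labels.

For $0\le m\le k$, a *random $m$-labeling* of a set of at least $m$ children is drawn as follows. Select $m$ of the children uniformly at random and give them uniformly random distinct labels. Give each remaining child an independent uniform label. Let $q_m$ be the probability that a uniformly chosen $c\in D$ is blocked when $D\setminus\{c\}$ receives a random $m$-labeling.

Now give all of $D$ a random $m$-labeling. A uniformly chosen selected child is uniform in $D$ and faces a random $(m-1)$-labeling of the others. A uniformly chosen unselected child is uniform in $D$ and faces a random $m$-labeling of the others. By Claim 1, the expected number of blocked children is one, so

$$(k+1)\,q_0=1,\qquad m\,q_{m-1}+(k+1-m)\,q_m=1\quad(1\le m\le k).$$

Solving successively gives $q_0=q_1=\dots=q_k=1/(k+1)$. In particular $q_k>0$, which proves the claim.

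Take $c$ from Claim 2 and fix the others' rankings. Whatever $c$ submits, she receives an option outside $S$. It is then feasible to leave her assignment unchanged and give every other child her first choice. By efficiency, $\phi$ must already do so. This proves (b). Every option in $X\setminus S$ other than $c$'s own is therefore available, so (E) gives (a). ∎
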